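\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
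\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Optimal two-server switches and a convex comparison theorem for multivariate ruin probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poisson streams of jobs with finite mean sizes are divided among stable parallel queues by a random switch that does not observe the workloads. For two servers we show that, among all switches with given mean shares, the deterministic one minimizes the stationary probability that some workload exceeds its buffer. This holds for all buffer sizes and all job size distributions. The probability is also convex in the share of each stream and in the division of a fixed total speed. If the shares may depend on the job size, the undominated rules are exactly the comonotone ones. With three or more servers, a random switch can beat the deterministic switch with the same mean. The results come from the dual risk model, where we extend the classical convex ordering of Cram\'er--Lundberg ruin probabilities to every dimension, for the order generated by increasing, submodular and separately convex functions.
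\end{abstract}

\section{Introduction}\label{S1}

A random switch receives jobs from several sources and divides each job among parallel servers. Behme and Strietzel \cite{BS} introduced a continuous-time version with two Poisson sources and two servers. They studied the stationary probability $\Upsilon_\vee$ that at least one workload exceeds its buffer and the probability $\Upsilon_\wedge$ that both do, as the buffers grow and under various assumptions on the tails of the jobs. In \cite[Sec.~5.3]{BS} they turn to the question of which switch should be used. Simulations of four switches with equal mean shares suggest that the deterministic switch does well for $\Upsilon_\vee$, whereas the best choice for $\Upsilon_\wedge$ depends on the tails.

In this paper we answer that question without asymptotics. We assume Poisson arrivals, finite mean job sizes and stability, and the switch is drawn independently for each job. For two servers, one switch has a smaller $\Upsilon_\vee$ than another, for all buffers and in all systems, if and only if its shares are smaller in the convex order. So the deterministic switch is optimal. For $\Upsilon_\wedge$, no two different switches with equal means are ordered in this way. We also treat shares that depend on the job size, prove convexity of $\Upsilon_\vee$ in the design parameters, and show that the optimality of the deterministic switch can fail with three servers.

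By the duality between queues and risk processes \cite{Badila}, these are statements about ruin probabilities. In one dimension the relevant fact is classical. Consider two Cram\'er--Lundberg models with the same claim rate and premium rate, both satisfying the net-profit condition, and with claims $Y$ and $Y'$. Then
\begin{equation}\label{eq-classical}
Y\le_{\rm icx}Y'\quad\Longrightarrow\quad \Psi(u)\le\Psi'(u)\quad\text{for all }u\ge0,
\end{equation}
see \cite{DR} and \cite[Sec.~IV.8]{AA}. The indicator of ruin is not a convex function of the claims, so \eqref{eq-classical} does not follow from Jensen's inequality. It is read off from the Pollaczek--Khinchine formula. In higher dimensions explicit solutions require special structure, such as proportional claims \cite{APP} or ordered claims \cite{Badila}. The latter paper also describes the boundary value problem behind the general bivariate case.

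The multivariate comparison results that we know of are of two kinds. Those of the first kind keep the marginal claim distributions fixed and vary the dependence in the supermodular order \cite{CL,DFL,LX}. Those of the second kind allow the marginals to change, but compare only increasing convex functionals of the workloads \cite{BMS}. Neither kind settles the switch problem, because a change of switch alters the marginals and the criterion is a probability. The direct analogue of \eqref{eq-classical}, with the convex order of claim vectors, is in fact false (Remark~\ref{rem-false}).

Our main result, Theorem~\ref{thm-main}, extends \eqref{eq-classical} to every dimension. It compares the claim vectors through functions that are increasing, submodular and convex in each variable separately, and it contains both \eqref{eq-classical} and the supermodular comparison of the probability that some line is ruined. In the proof we regard all servers but the first as an environment and expand the workload distribution in a series of Pollaczek--Khinchine type. Series of this type are known for Markov-modulated queues \cite{Asm}, and they were combined with stochastic monotonicity of the environment in \cite{AFRS}. The new observation is that, given the first workload, the remaining workloads decrease stochastically when they are run for an additional busy period of the first server.

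Section~\ref{S2} introduces the model and its dual. Section~\ref{S3} treats the effect of variability, first in the risk model and then for switches. Section~\ref{S4} does the same for the effect of loads and speeds. Examples are given in Section~\ref{S5}, and all proofs are in Section~\ref{S6}.

\section{The switching model and its dual}\label{S2}

\subsection{The random switching model}

There are $d$ servers with speeds $c_1,\dots,c_d>0$. Jobs arrive in $n$ independent Poisson streams with rates $\lambda_1,\dots,\lambda_n\ge0$. The job sizes in stream $j$ are i.i.d.\ copies of a random variable $X_j>0$ with finite mean. We call a choice of speeds, rates and size distributions a \emph{system}.

A \emph{switch} is a random $(d\times n)$-matrix $\bA=(A_{ij})$ with non-negative entries whose columns $\bA_1,\dots,\bA_n$ each sum to one. An independent copy of $\bA$ is drawn for every job, and server $i$ receives the fraction $A_{ij}$ of a job from stream $j$. The model of \cite{BS} is the case $d=n=2$.

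The vectors of work brought by the jobs form a marked Poisson process with intensity
\[
\nu=\sum_{j=1}^n\lambda_j\,\cL(X_j\bA_j),
\]
where $\cL$ denotes the law. More generally, any finite measure $\nu$ on $\RR_{\ge0}^d$ can serve as \emph{input measure}. We call $\nu$, or the switch that produces it, \emph{stable} if
\[
\rho_i:=\frac1{c_i}\int y_i\,\nu(\mathrm d\by)<1,\qquad i=1,\dots,d.
\]
In this case the workload vector has a unique stationary law $\pi$. For $\bW\sim\pi$ and buffers $\bu\in\RR_{\ge0}^d$ we put $\Upsilon_i(u_i)=\PP(W_i>u_i)$ and
\[
\Upsilon_\vee(\bu)=\PP(W_i>u_i\text{ for some }i),\qquad
\Upsilon_\wedge(\bu)=\PP(W_i>u_i\text{ for all }i).
\]

Two further switches have the same loads $\rho_i$ as $\bA$. The \emph{deterministic switch} is the matrix $\EE[\bA]$. The \emph{Bernoulli switch} sends a whole job of stream $j$ to server $i$ with probability $\EE[A_{ij}]$. We mark their quantities by the superscripts det and Ber.

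\subsection{The dual risk model}

Let $(T_k,\bY_k)$ be the points of a Poisson process on $(0,\infty)\times\RR_{\ge0}^d$ with intensity $\mathrm dt\,\nu(\mathrm d\by)$. Set
\[
\bR(t)=\sum_{T_k\le t}\bY_k-t\bc,\qquad M_i=\sup_{t\ge0}R_i(t).
\]
This is the claim surplus process of $d$ insurance lines with premium rates $c_i$, and stability is the net-profit condition. The probability that at least one line is ruined, with initial capitals $\bu$, is
\[
\Psi_\vee(\bu)=\PP(M_i>u_i\text{ for some }i).
\]
Time reversal shows that $\bM$ has law $\pi$, see \cite[Lem.~1]{Badila}. In particular $\Psi_\vee=\Upsilon_\vee$.

\subsection{Further notations}

The words increasing and decreasing are used in the weak sense and componentwise. The unit vectors are $\be_i$. A function $f$ is \emph{submodular} if $f(\bx\vee\by)+f(\bx\wedge\by)\le f(\bx)+f(\by)$ for all $\bx,\by$. We write $\le_{\rm cx}$ and $\le_{\rm icx}$ for the convex and the increasing convex order, and refer to \cite{MS} for these and for the supermodular order. For a measure $\mu$ and a kernel $K$, the symbols $\mu f$, $Kf$ and $\mu K$ have their usual meaning. A prime marks the quantities that belong to a second input measure $\nu'$ or switch $\bA'$, with the same speeds.

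We use two classes of real functions on $\RR_{\ge0}^d$.
\begin{itemize}
\item $\cF$ consists of the increasing, submodular and lower semicontinuous functions. It contains $\bw\mapsto\one\{w_i>u_i\text{ for some }i\}$ for each $\bu$.
\item $\cH$ consists of the increasing, submodular and Lipschitz functions $h$ with $h(\bo)=0$ that are convex in each variable separately.
\end{itemize}
We write $\nu\preceq\nu'$ if $\int h\dd\nu\le\int h\dd\nu'$ for all $h\in\cH$.

\section{The effect of variability}\label{S3}

\subsection{Results in the risk context}

We begin with the main theorem. Its functions $f$ need not be convex in any sense.

\begin{theorem}\label{thm-main}
Let $d\ge1$, and let $\nu\preceq\nu'$ be stable input measures. Then $\EE[f(\bM)]\le\EE[f(\bM')]$ for every $f\in\cF$. In particular,
\[
\Psi_\vee(\bu)\le\Psi'_\vee(\bu)\qquad\text{for all }\bu\in\RR_{\ge0}^d .
\]
\end{theorem}

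\begin{remark}\label{rem-order}
Let $\nu=\lambda\cL(\bY)$ and $\nu'=\lambda\cL(\bY')$. Then $\nu\preceq\nu'$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\bY$ dominates $\bY'$ in the supermodular order. This is the case of equal marginals treated in \cite{CL}.
\item Both vectors have independent components, and $Y_i\le_{\rm icx}Y_i'$ for all $i$. To see this, exchange one component at a time. For $d=1$ we recover \eqref{eq-classical}.
\end{enumerate}
The relation $\nu\preceq\nu'$ persists when the same measure is added to both sides. So the comparison holds in the presence of arbitrary further claim streams.
\end{remark}

\subsection{Results in the switch context}

For two servers Theorem~\ref{thm-main} leads to a characterization.

\begin{theorem}\label{thm-two}
Let $d=2$. For two switches $\bA$ and $\bA'$ the following are equivalent.
\begin{enumerate}[(i)]
\item $A_{1j}\le_{\rm cx}A'_{1j}$ for $j=1,\dots,n$.
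\item In every system in which both switches are stable, $\Upsilon_\vee(\bu)\le\Upsilon'_\vee(\bu)$ for all $\bu$.
\end{enumerate}
In particular, every stable switch satisfies
\[
\Upsilon_\vee^{\rm det}(\bu)\le\Upsilon_\vee(\bu)\le\Upsilon_\vee^{\rm Ber}(\bu)\qquad\text{for all }\bu\in\RR_{\ge0}^2 .
\]
\end{theorem}

For the probability that both buffers are exceeded the answer is the opposite one.

\begin{proposition}\label{prop-and}
Let $d=2$ and $\EE[\bA]=\EE[\bA']$. Suppose that $\Upsilon_\wedge(\bu)\le\Upsilon'_\wedge(\bu)$ for all $\bu$, in every system in which the switches are stable. Then $A_{1j}$ and $A'_{1j}$ have the same law for every $j$.
\end{proposition}

Next we allow the shares to depend on the job size, as reinsurance treaties do. Merge the streams into one stream with rate $\lambda$ and integrable job size $X$. A \emph{sharing rule} is a random vector $\bY\in\RR_{\ge0}^2$ with $Y_1+Y_2=X$, and its input measure is $\lambda\cL(\bY)$. Let $\cC$ be the set of functions $g$ on $\RR_{\ge0}$ with $g(0)=0$ for which $g(x)$ and $x-g(x)$ are both increasing. The rules $(g(X),X-g(X))$ with $g\in\cC$ are called \emph{comonotone}. One rule \emph{dominates} another if its $\Upsilon_\vee(\bu)$ is at most as large, for all $\bu$ and all $\lambda,\bc$ for which both rules are stable.

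\begin{theorem}\label{thm-como}
Let $d=2$.
\begin{enumerate}[(a)]
\item Every sharing rule $\bY$ is dominated by a comonotone rule with $\EE[g(X)]=\EE[Y_1]$. If $\EE[X^2]<\infty$, one can take any $g$ that minimizes $\EE[(Y_1-g(X))^2]$ over $\cC$.
\item If a rule $\bY$ dominates the comonotone rule given by $g$, then $Y_1=g(X)$ a.s.
\end{enumerate}
\end{theorem}

This is an analogue of the comonotone improvement theorem of Landsberger and Meilijson \cite{LM}. Their theorem improves each of the shares in the convex order. Here the improvement concerns the probability that both insurers survive forever.

For more than two servers, the dependence between the shares matters.

\begin{theorem}\label{thm-many}
Let $d\ge2$.
\begin{enumerate}[(a)]
\item Every stable switch satisfies $\Upsilon_\vee(\bu)\le\Upsilon_\vee^{\rm Ber}(\bu)$ for all $\bu$.
\item Suppose that $\bA$ is stable and that
\begin{equation}\label{eq-neg}
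\Cov\big(A_{ij},\varphi(A_{i+1,j},\dots,A_{dj})\big)\le0
\end{equation}
for all $i<d$, all $j$ and all bounded increasing Borel functions $\varphi$. Then $\Upsilon_\vee^{\rm det}(\bu)\le\Upsilon_\vee(\bu)$ for all $\bu$.
\item Let $d\ge3$ and $n=2$. Suppose that $\Cov(A_{11},A_{21})>0$ and $\bA_2=\be_1$. Then there are a system with constant job sizes, in which $\bA$ is stable, and buffers $\bu\in(0,\infty)^d$ such that $\Upsilon_\vee(\bu)<\Upsilon_\vee^{\rm det}(\bu)$.
\end{enumerate}
\end{theorem}

Part (a) can also be deduced from \eqref{eq-classical} and the association of the workloads, and is included for completeness. Condition \eqref{eq-neg} holds for negatively associated columns. Part (c) applies, for example, if $\bA_1$ equals $(\frac12,\frac12,0)^\top$ or $(0,0,1)^\top$ with equal probabilities.

\begin{remark}\label{rem-false}
The proof of (c) gives the strict inequality already for the first two servers. The claim vectors of the deterministic switch are smaller in the usual multivariate convex order. Hence that order cannot replace $\preceq$ in Theorem~\ref{thm-main}, even for $d=2$.
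\end{remark}

\section{The effect of loads and speeds}\label{S4}

Theorem~\ref{thm-two} leaves the mean shares to be chosen. The results of this section concern that choice.

\subsection{Results in the risk context}

\begin{theorem}\label{thm-convex}
Let $d\ge1$ and fix $\bu\in\RR_{\ge0}^d$.
\begin{enumerate}[(a)]
\item Let $\bY\in\RR_{\ge0}^d$ and $\Delta\ge0$ be integrable, with any joint law, and put $\nu_s=\lambda\cL(\bY+s\Delta\be_1)$. Then $\Psi_\vee(\bu)$ is a convex function of $s$ on the interval of those $s\ge0$ for which $\nu_s$ is stable.
\item For a fixed input measure, $\Psi_\vee(\bu)$ is convex in each premium rate $c_i$ on the interval where the model is stable.
\end{enumerate}
\end{theorem}

\subsection{Results in the switch context}

\begin{corollary}\label{cor-convex}
Let $d=2$, and fix a system and buffers $\bu$.
\begin{enumerate}[(a)]
\item Let $\bA^0,\bA^1$ be stable switches with $A^0_{1j}\le A^1_{1j}$ a.s.\ for all $j$. Then $\Upsilon_\vee(\bu)$ for the switch $(1-s)\bA^0+s\bA^1$ is convex in $s\in[0,1]$. In particular, for a deterministic switch $\Upsilon_\vee(\bu)$ is convex in each share $A_{1j}$ on its interval of stability.
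\item If the switch is fixed and the speeds vary with $c_1+c_2$ held constant, then $\Upsilon_\vee(\bu)$ is convex in $c_1$ on the interval of stability.
\end{enumerate}
\end{corollary}

We do not claim joint convexity in the shares of several streams.

\section{Examples}\label{S5}

\subsection{Beta and Dirichlet switches}

Let $d=2$ and $A_{1j}\sim\operatorname{Beta}(\theta_ja_j,\theta_j(1-a_j))$, which has mean $a_j$. Increasing $\theta_j$ multiplies the density by a multiple of a positive power of $x^{a_j}(1-x)^{1-a_j}$. The two densities therefore cross exactly twice, and $A_{1j}$ decreases in the convex order. By Theorem~\ref{thm-two}, $\Upsilon_\vee(\bu)$ is decreasing in each $\theta_j$.

The two Beta switches simulated in \cite[Sec.~5.3]{BS} have the same means, with $(\theta_1,\theta_2)=(1,1)$ for the first and $(15/4,30/7)$ for the second. So the four switches considered there satisfy
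\[
\Upsilon_\vee^{\rm det}\le\Upsilon_\vee^{\rm Beta\,2}\le\Upsilon_\vee^{\rm Beta\,1}\le\Upsilon_\vee^{\rm Ber}
\]
for all buffers and all job sizes that give a stable system. Since $\Upsilon_\vee(\bo)+\Upsilon_\wedge(\bo)=\rho_1+\rho_2$, the order is reversed for $\Upsilon_\wedge(\bo)$. This is an exact instance of the trade-off observed in \cite{BS}.

For general $d$, let the columns of $\bA$ have Dirichlet distributions. The entries of column $j$ other than $A_{ij}$ are then $1-A_{ij}$ times a vector that is independent of $A_{ij}$. Hence \eqref{eq-neg} holds, and the deterministic switch is at least as good.

\subsection{A single stream}

Let $d=2$ and $n=1$. By Theorem~\ref{thm-two}, the infimum of $\Upsilon_\vee(\bu)$ over all stable switches equals the infimum over the deterministic shares $(a,1-a)$. This is the proportional model solved in \cite{APP}. By Corollary~\ref{cor-convex} the objective is convex in $a$. An optimization over probability laws has thus become a convex problem in one variable.

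\subsection{The fork-join queue}

Suppose that each Poisson arrival brings independent tasks $Y_1,\dots,Y_d$ to $d$ stable first-come first-served servers. The time until all tasks of an arrival have entered service is $\max_iW_i/c_i$. By Remark~\ref{rem-order}(ii), this time increases in the usual stochastic order when the $Y_i$ increase in the convex order. The pathwise argument used in \cite{BMS} gives the increasing convex order only.

\section{Proofs}\label{S6}

\subsection{Preliminaries}\label{S6a}

Throughout this subsection $\nu$ is stable. With $L_i(t)=-\inf_{s\le t}R_i(s)$, the workload process started in $\bw$ is
\begin{equation}\label{eq-W}
W_i(t;\bw)=R_i(t)+\max\{w_i,L_i(t)\}.
\end{equation}
So $W_i(t;\bw)$ depends on $\bw$ only through $w_i$, it is increasing in $w_i$, and
\begin{equation}\label{eq-sub}
\bW(t;\bw+\bz)\le\bW(t;\bw)+\bz\qquad\text{for }\bz\ge\bo.
\end{equation}
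Let $P_t$ be the transition kernels. For large $t$ we have $\bW(t;\bw)=\bW(t;\bo)$. Moreover $\bW(t;\bo)$ has the law of $(\sup_{s\le t}R_i(s))_i$, which equals $\bM$ for large $t$. Hence $P_tf\to\pi f$ pointwise for every bounded Borel function $f$.

We single out server 1. Since the numbering is arbitrary, everything below holds for the other servers as well. Points of $\RR_{\ge0}^d$ are written as $(a,\bv)$ with $\bv\in\RR_{\ge0}^{d-1}$, and $\tilde\by=(y_2,\dots,y_d)$. The workloads of servers $2,\dots,d$, started in $\bv$, are denoted by $\bV(t;\bv)$. For $d=1$ the variable $\bv$ is absent.

Let $\tau(x)=\inf\{t:L_1(t)\ge x\}$ be the time that server 1 needs to empty from level $x$. Then $R_1(\tau(x))=-x$ and $\EE[\tau(x)]=x/(c_1(1-\rho_1))$. Since $\mathrm dL_1(t)=c_1\one\{R_1(t)=-L_1(t)\}\dd t$, every Borel function $\phi\ge0$ satisfies
\begin{equation}\label{eq-time}
\int_0^\infty\phi(t)\,\one\{R_1(t)=-L_1(t)\}\dd t=\frac1{c_1}\int_0^\infty\phi(\tau(x))\dd x .
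\end{equation}
By the strong Markov property, the kernels
\[
Q_x\varphi(\bv)=\EE\big[\varphi(\bV(\tau(x);\bv))\big],\qquad x\ge0,
\]
form a semigroup on $\RR_{\ge0}^{d-1}$. They map decreasing functions to decreasing functions. On $\RR_{\ge0}^d$ we use the shifts $S_\bz g(\bw)=g(\bw+\bz)$, $\bz\ge\bo$, and the kernels
\begin{align*}
Gg(\bw)&=\EE\int_0^{\tau(w_1)}g(\bW(t;\bw))\dd t,\\
Jg(a,\bv)&=\frac1{c_1}\int_0^aQ_x[g(a-x,\cdot)](\bv)\dd x,\\
Kg(a,\bv)&=\frac1{c_1}\int\nu(\mathrm d\by)\int_0^{y_1}Q_x[g(a+y_1-x,\cdot)](\bv+\tilde\by)\dd x .
\end{align*}
The kernel $K$ has total mass $\rho_1<1$.

\begin{lemma}\label{lem-PK}
Let $m_0$ be the law of $(W_2,\dots,W_d)$ given $W_1=0$, where $\bW\sim\pi$. Then $m_0Q_x=m_0$ for all $x\ge0$, and
\[
\pi=(1-\rho_1)\sum_{k\ge0}(\delta_0\otimes m_0)K^k,\qquad G=\sum_{k\ge0}JK^k .
\]
\end{lemma}

\begin{proof}
Call an arrival at time $T\le t$ \emph{active at $t$} if
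\[
W_1(T-)<W_1(t)=\inf_{T\le s\le t}W_1(s).
\]
This is the job that server 1 would be serving under preemptive last-come first-served scheduling. The path of $W_1$ is right-continuous and decreases between arrivals. So if $W_1(s)<W_1(t)$ for some $s<t$, exactly one arrival is active at $t$, namely the one at $T=\sup\{s\le t:W_1(s)<W_1(t)\}$. Otherwise no arrival is active.

Suppose that a job $\by$ arrives when the workload is $(a,\bv)$, and restart time and the process $\bR$ at this moment. The job is active at $t$ if and only if $R_1(t)=-L_1(t)>-y_1$, and then $W_1(t)=a+y_1-L_1(t)$. Let $g\ge0$. By \eqref{eq-time}, the expected integral of $g(\bW(t))$ over the times at which the job is active equals
\[
\frac1{c_1}\int_0^{y_1}Q_x[g(a+y_1-x,\cdot)](\bv+\tilde\by)\dd x .
\]
Integrating this against $\nu(\mathrm d\by)$ gives $Kg(a,\bv)$.

Now take a stationary workload process indexed by $\RR$. Server 1 has a.s.\ been empty at some negative time, so an arrival is active at time 0 exactly when $W_1(0)>0$. We sum over the arrivals before time 0. The compensation formula and stationarity yield
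\[
\EE[g(\bW(0));W_1(0)>0]=\pi Kg .
\]
Taking $g=1$ gives $\PP(W_1=0)=1-\rho_1$. Thus $\pi=(1-\rho_1)\delta_0\otimes m_0+\pi K$, and iteration gives the series for $\pi$.

Next start the process in $\bw$ and split the interval $[0,\tau(w_1))$. By \eqref{eq-time}, the times at which no arrival is active contribute $Jg(\bw)$ to $Gg(\bw)$. An arrival before $\tau(w_1)$ can be active only before $\tau(w_1)$. By the compensation formula, the remaining times therefore contribute $GKg(\bw)$. So $G=J+GK$. Since $GK^k1=\rho_1^kG1\to0$, iteration gives the series for $G$.

It remains to show that $m_0$ is invariant. For the stationary process put
\[
I(t)=c_1\int_0^t\one\{W_1(s)=0\}\dd s,\qquad \gamma(r)=\inf\{t\ge0:I(t)\ge r\},
\]
and write $\bV(t)$ for its last $d-1$ components. Let $\varphi$ be bounded and $x>0$. If $W_1(t)=0$, then $\gamma(I(t)+x)-t$ is the time $\tau(x)$ of the input after $t$. The Markov property at $t$ and the substitution $r=I(t)$ give
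\begin{align*}
c_1(1-\rho_1)T\,m_0\varphi&=\EE\int_0^{I(T)}\varphi\big(\bV(\gamma(r))\big)\dd r,\\
c_1(1-\rho_1)T\,m_0Q_x\varphi&=\EE\int_0^{I(T)}\varphi\big(\bV(\gamma(r+x))\big)\dd r .
\end{align*}
The right-hand sides differ by at most $2x\|\varphi\|_\infty$. Divide by $T$ and let $T\to\infty$.
\end{proof}

We call a probability law $m$ on $\RR_{\ge0}^{d-1}$ \emph{draining} if
\[
mQ_x\varphi\ge m\varphi\qquad\text{for all }x\ge0\text{ and all bounded decreasing Borel }\varphi .
\]
That is, $m$ decreases stochastically under the semigroup. A measure on $\RR_{\ge0}^d$ is called draining if it is a mixture, with non-negative weights, of measures $\delta_a\otimes m$ with $m$ draining.

\begin{lemma}\label{lem-drain}
The law $\pi$ is draining. If $\mu$ is draining, then so are $\mu S_\bz$ and $\mu G$.
\end{lemma}

\begin{proof}
Let $m$ be draining and let $\varphi$ be bounded and decreasing. Since $Q_r\varphi$ is decreasing,
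\[
(mQ_r)Q_x\varphi=mQ_x(Q_r\varphi)\ge mQ_r\varphi .
\]
So $mQ_r$ is draining. For the translate $m^{\bv'}$ of $m$ by a vector $\bv'\ge\bo$, inequality \eqref{eq-sub} gives
\begin{align*}
m^{\bv'}Q_x\varphi&=\int\EE\big[\varphi(\bV(\tau(x);\bv+\bv'))\big]\,m(\mathrm d\bv)\\
&\ge mQ_x[\varphi(\cdot+\bv')]\ \ge\ m[\varphi(\cdot+\bv')]\ =\ m^{\bv'}\varphi .
\end{align*}
So $m^{\bv'}$ is draining too.

Each of the kernels $S_\bz$, $J$ and $K$ maps $\delta_a\otimes m$ to a mixture of measures $\delta_{a'}\otimes m^{\bv'}Q_r$. These kernels therefore preserve draining measures. The invariant law $m_0$ is draining, and Lemma~\ref{lem-PK} completes the proof.
\end{proof}

Let $\cF_0$ be the set of continuously differentiable $f\in\cF$ such that, for some $k$, each $\partial_if$ vanishes on $\{w_i\ge k\}$. Such an $f$ and its partial derivatives are bounded. Let $\boldsymbol\xi$ be a random vector with a smooth density supported in $(0,1)^d$. For $f\in\cF$ the functions
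\[
f_k(\bw)=\EE\big[f\big((\bw-\boldsymbol\xi/k)^+\wedge k\big)\big],
\]
with the operations taken componentwise, belong to $\cF_0$. They increase to $f$ by monotonicity and lower semicontinuity. By monotone convergence, it therefore suffices to prove Theorems~\ref{thm-main} and~\ref{thm-convex} for $\pi f$ with $f\in\cF_0$.

\begin{lemma}\label{lem-key}
Let $f\in\cF_0$ and $D=G\partial_1f$. Then $D$ is bounded and continuous, and every finite draining measure $\mu$ satisfies
\[
\mu S_{x\be_1}D\ge\mu D\qquad\text{for all }x\ge0 .
\]
\end{lemma}

\begin{proof}
The derivative $\partial_1f$ is non-negative and vanishes for $w_1\ge k$. Once $W_1$ has reached $[0,k]$, the mean remaining time to empty is at most $\EE[\tau(k)]$. Hence $0\le D\le\|\partial_1f\|_\infty\EE[\tau(k)]$. Continuity follows by dominated convergence, because $\tau$ is a.s.\ continuous at each given point.

By submodularity $\partial_1f(a,\cdot)$ is decreasing. Neither $\tau$ nor $W_1$ depends on the initial value $\bv$, so $D(a,\cdot)$ is decreasing as well. Start the process in $(a+x,\bv)$ and discard the integral over $[0,\tau(x)]$ in the definition of $D$. The strong Markov property gives
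\[
D(a+x,\bv)\ge Q_x[D(a,\cdot)](\bv).
\]
For a draining law $m$ it follows that $m[D(a+x,\cdot)]\ge m[D(a,\cdot)]$. Taking mixtures proves the claim.
\end{proof}

The next lemma is a version of the standard perturbation formula for stationary laws. For a bounded increasing Borel function $f$ put
\[
U(\bw)=\int_0^\infty\big(P_tf(\bw)-P_tf(\bo)\big)\dd t .
\]
For a second stable input measure $\nu'$ put
\[
Bg(\bw)=\int\big(g(\bw+\bz)-g(\bw)\big)\,(\nu'-\nu)(\mathrm d\bz).
\]

\begin{lemma}\label{lem-pert}
\begin{enumerate}[(a)]
\item If $f\in\cF_0$, then $U$ is increasing, submodular and Lipschitz, and $\partial_1U=G\partial_1f$.
\item If $U$ is Lipschitz, then $\pi'f-\pi f=\pi'BU$.
\item Let $\nu_s$ be stable input measures such that $\int h\dd\nu_s\to\int h\dd\nu$, uniformly over the $1$-Lipschitz functions $h$ with $h(\bo)=0$. Then $\pi_s\to\pi$ weakly.
\item Let $\sigma$ be a signed measure such that $\nu_s=\nu+s\sigma$ is a stable input measure for small $s\ge0$. If $U$ is Lipschitz, then
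\[
\lim_{s\downarrow0}\frac{\pi_sf-\pi f}{s}=\int H\dd\sigma,\qquad\text{where }H(\bz)=\pi(S_\bz U-U).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq-W}, each $P_tf$ is increasing and submodular, and
\[
f(\bW(t;\bw+x\be_1))-f(\bW(t;\bw))=\int_0^x\partial_1f(\bW(t;\bw+r\be_1))\,\one\{t<\tau(w_1+r)\}\dd r .
\]
Integrate over $t$ and take expectations. This gives $\partial_1U=G\partial_1f$, which is bounded by Lemma~\ref{lem-key}. The same bound holds for the other coordinates.

(b) Both workload processes arise from the flow $\bw\mapsto(\bw-t\bc)^+$ by adding jumps at a bounded rate, and their jump operators differ by $B$. Duhamel's formula for bounded perturbations gives
\[
P_t'f-P_tf=\int_0^tP'_{t-s}BP_sf\dd s .
\]
Integrating against $\pi'$ we get $\pi'f-\pi'P_tf=\int_0^t\pi'BP_sf\dd s$. As $t\to\infty$, the left-hand side tends to $\pi'f-\pi f$. Since $S_\bz P_sf\ge P_sf$, monotone convergence applies to the $\nu$-part and the $\nu'$-part of the right-hand side. Both limits are finite because $U$ is Lipschitz, and their difference is $\pi'BU$.

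(c) By (a) and (b), $\pi_sf\to\pi f$ for all $f\in\cF_0$. This class contains $1-\prod_i\chi_i(w_i)$ for all smooth, decreasing and compactly supported $\chi_i:\RR_{\ge0}\to[0,1]$. So the distribution functions converge at all continuity points of the limit.

(d) By (b), the difference quotient is the $\pi_s$-integral of the bounded continuous function $\int(S_\bz U-U)\,\sigma(\mathrm d\bz)$. Now apply (c).
\end{proof}

We record one special case. Take $\nu=0$, unit speeds and $\sigma=\cL(\bY)$ with $\bY$ integrable. For the indicators that define $\Upsilon_\vee$ and $\Upsilon_\wedge$, the function $U(\bw)$ equals $\max_i(w_i-u_i)^+$ and $\min_i(w_i-u_i)^+$, respectively. So as the arrival rate $s$ tends to 0,
\begin{equation}\label{eq-light}
\frac{\Upsilon_\vee(\bu)}{s}\to\EE\big[\max_i(Y_i-u_i)^+\big],\qquad
\frac{\Upsilon_\wedge(\bu)}{s}\to\EE\big[\min_i(Y_i-u_i)^+\big].
\end{equation}

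\subsection{Proofs for Section \ref{S3}}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $f\in\cF_0$. We first show that, for every stable input measure, the function $H$ of Lemma~\ref{lem-pert}(d) belongs to $\cH$. Clearly $H(\bo)=0$. By Lemma~\ref{lem-pert}(a), $H$ is increasing, submodular and Lipschitz, and $\partial_1H(\bz)=\pi S_\bz D$. The law $\pi S_\bz$ is draining by Lemma~\ref{lem-drain}. So Lemma~\ref{lem-key} gives
\[
\partial_1H(\bz+x\be_1)=\pi S_\bz S_{x\be_1}D\ge\pi S_\bz D=\partial_1H(\bz),\qquad x\ge0 .
\]
Thus $H$ is convex in $z_1$. The same argument applies to each of the other variables.

Now put $\nu_s=(1-s)\nu+s\nu'$ for $s\in[0,1]$, and let $H_s\in\cH$ belong to $\nu_s$. By Lemma~\ref{lem-pert}(c) and (d), the function $s\mapsto\pi_sf$ is continuous on $[0,1]$. Its right derivative on $[0,1)$ is $\int H_s\dd(\nu'-\nu)\ge0$. Hence $\pi f\le\pi'f$.
\end{proof}

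The following elementary fact is the reason why two servers are special.

\begin{lemma}\label{lem-anti}
A submodular and separately convex function $h$ on a rectangle in $\RR^2$ is convex along every line of negative slope.
\end{lemma}

\begin{proof}
Let $x_1\le y_1$ and $x_2\ge y_2$, and let $p,q\ge0$ with $p+q=1$. Separate convexity and then submodularity give
\[
h(p\bx+q\by)\le p^2h(\bx)+q^2h(\by)+pq\big(h(\bx\vee\by)+h(\bx\wedge\by)\big)\le ph(\bx)+qh(\by).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-two}]
Assume (i) and let $h\in\cH$. By Lemma~\ref{lem-anti}, the map $a\mapsto h(xa,x(1-a))$ is convex for each $x>0$. Conditioning on $X_j$ gives $\EE[h(X_j\bA_j)]\le\EE[h(X_j\bA'_j)]$. So $\nu\preceq\nu'$, and Theorem~\ref{thm-main} yields (ii).

Assume (ii). Consider the system with unit speeds in which only stream $j$ is present and $X_j=1$, and apply \eqref{eq-light}. The choice $u_2=1$ gives $A_{1j}\le_{\rm icx}A'_{1j}$. The choice $\bu=(1,0)$ gives $\EE[1-A_{1j}]\le\EE[1-A'_{1j}]$. So the means agree, and (i) follows.

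Finally, among the laws on $[0,1]$ with a given mean, the point mass is the smallest and the Bernoulli law is the largest in the convex order.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-and}]
Again keep only stream $j$, with $X_j=1$ and unit speeds. Write $A=A_{1j}$, $A'=A'_{1j}$ and $\sigma=\cL(A')-\cL(A)$. By \eqref{eq-light}, every tent function $a\mapsto\min\{a-u_1,1-u_2-a\}^+$ has a non-negative $\sigma$-integral. Non-negative combinations of such tents approximate uniformly every non-negative continuous function with compact support in $(0,1)$. Hence $\sigma$ is a non-negative measure on $(0,1)$.

Suppose that $\sigma\ne0$. The total mass and the mean of $\sigma$ are zero, so $\sigma$ must charge $(0,1)$. In particular $0<\EE[A]=\EE[A']<1$. For $\theta>0$, subtracting from $e^{\theta a}$ its chord over $[0,1]$ shows that
\[
\EE[e^{\theta A'}]-\EE[e^{\theta A}]=\int\big(e^{\theta a}-1-a(e^\theta-1)\big)\,\sigma(\mathrm da)<0 .
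\]
Take $\lambda_j=1/2$. The adjustment coefficients of server 1 exist, as the claims are bounded and not a.s.\ zero, and the last display shows that they satisfy $\kappa<\kappa'$.

The events $\{M_i>u_i\}$ are increasing in the underlying Poisson process. They are therefore positively correlated, by the Harris inequality \cite[Thm.~20.4]{LP}. With the Cram\'er--Lundberg approximation and Lundberg's inequality \cite[Sec.~IV.5]{AA} we obtain, for some $C>0$ and as $u\to\infty$,
\[
\Upsilon_\wedge(u,0)\ge\rho_2\Upsilon_1(u)\sim\rho_2Ce^{-\kappa u},\qquad\Upsilon'_\wedge(u,0)\le e^{-\kappa'u}.
\]
Since $\rho_2>0$, this contradicts the assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-como}]
(a) By Theorem~\ref{thm-main} it suffices to find $g\in\cC$ with $\EE[g(X)]=\EE[Y_1]$ and
\begin{equation}\label{eq-como}
\EE[h(g(X),X-g(X))]\le\EE[h(\bY)]\qquad\text{for all }h\in\cH .
\end{equation}
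As in isotonic regression \cite{BB}, one least squares solution will serve for all criteria.

Assume first that $\EE[X^2]<\infty$. The set $\cC$ consists of the absolutely continuous functions with $g(0)=0$ and derivative $\dot g\in[0,1]$. It is convex, and compact under locally uniform convergence. So a minimizer $g$ of $\EE[(Y_1-g(X))^2]$ exists. Put
\[
Z=Y_1-g(X),\qquad\Gamma(x)=\EE[Z;X>x].
\]
For every $g_*\in\cC$, minimality gives
\[
0\ge\EE\big[Z\,(g_*(X)-g(X))\big]=\int_0^\infty\Gamma(x)\big(\dot g_*(x)-\dot g(x)\big)\dd x .
\]
Choosing $\dot g_*=\one\{\Gamma>0\}$ we find that
\begin{equation}\label{eq-KKT}
\dot g=1\ \text{ a.e.\ on }\{\Gamma>0\},\qquad\dot g=0\ \text{ a.e.\ on }\{\Gamma<0\}.
\end{equation}

We claim that $\EE[Z]=\Gamma(0)$ is zero. Suppose that $\Gamma(0)>0$, and let $x_0=\inf\{x:\Gamma(x)\le0\}$, which may be infinite. By \eqref{eq-KKT}, $g(x)=x$ for $x\le x_0$. So $Z\le0$ on $\{X\le x_0\}$. With $\Gamma(\infty)=0$ and right-continuity this gives $\Gamma(0)\le\Gamma(x_0)\le0$, a contradiction. The case $\Gamma(0)<0$ is symmetric.

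Let $h\in\cH$. The functions $\EE[h(\cdot+\varepsilon\boldsymbol\xi)-h(\varepsilon\boldsymbol\xi)]$ lie in $\cH$ and converge uniformly to $h$ as $\varepsilon\downarrow0$. So we may assume that $h$ is smooth with bounded first and second derivatives. Put $\ell(x)=(\partial_1h-\partial_2h)(g(x),x-g(x))$. By Lemma~\ref{lem-anti},
\[
h(\bY)\ge h(g(X),X-g(X))+Z\,\ell(X).
\]
The function $\ell$ is Lipschitz, with
\[
\dot\ell=(\partial_{11}h-\partial_{12}h)\,\dot g-(\partial_{22}h-\partial_{12}h)(1-\dot g)\quad\text{a.e.}
\]
Both differences of second derivatives are non-negative, so \eqref{eq-KKT} gives $\Gamma\dot\ell\ge0$ a.e. Therefore
\[
\EE[Z\ell(X)]=\ell(0)\,\EE[Z]+\int_0^\infty\Gamma(x)\dot\ell(x)\dd x\ge0,
\]
which proves \eqref{eq-como}.

If $X$ is only integrable, apply this to $\bY\one\{X\le k\}$ and obtain $g_k\in\cC$. A subsequence converges locally uniformly to some $g\in\cC$. The equality of the means and \eqref{eq-como} pass to the limit by dominated convergence.

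(b) Apply \eqref{eq-light} and let one of the buffers tend to infinity. This gives $Y_1\le_{\rm icx}g(X)$ and $Y_2\le_{\rm icx}X-g(X)$. For $x\ge0$ we have
\begin{equation}\label{eq-stoploss}
(X-x)^+\le(Y_1-g(x))^++(Y_2-x+g(x))^+ .
\end{equation}
If $\bY$ is replaced by the comonotone rule, \eqref{eq-stoploss} is an equality. So the mean of the right-hand side is at most $\EE[(X-x)^+]$. Thus \eqref{eq-stoploss} is a.s.\ an equality for all rational $x$, and by continuity for all $x$. Taking $x=X$ gives $Y_1\le g(X)$ and $Y_2\le X-g(X)$. Hence $Y_1=g(X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-many}]
(a) Let $h\in\cH$, $x>0$, and let $\ba$ be a probability vector. Submodularity, separate convexity and $h(\bo)=0$ give
\[
h(x\ba)\le\sum_ih(xa_i\be_i)\le\sum_ia_ih(x\be_i).
\]
Hence $\nu\preceq\nu^{\rm Ber}$, and Theorem~\ref{thm-main} applies.

(b) Fix $j$ and $x>0$, and put $\bY=x\bA_j$ and $\by=\EE[\bY]$. For $h\in\cH$, convexity in the $i$th variable gives
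\begin{align*}
h(y_1,\dots,y_{i-1},Y_i,\dots,Y_d)&\ge h(y_1,\dots,y_i,Y_{i+1},\dots,Y_d)\\
&\quad+(Y_i-y_i)\,\partial_i^+h(y_1,\dots,y_i,Y_{i+1},\dots,Y_d).
\end{align*}
The right derivative $\partial_i^+h$ is bounded. By submodularity it is decreasing in $(Y_{i+1},\dots,Y_d)$. So the last term has a non-negative mean by \eqref{eq-neg}, and mean zero if $i=d$. Chaining these inequalities gives $\EE[h(\bY)]\ge h(\by)$. Hence $\nu^{\rm det}\preceq\nu$.

(c) Let $\varepsilon\in(0,1)$. Take $c_2=\varepsilon$ and all other speeds equal to 1. Stream 2 has rate $1/6$ and jobs of size 3. Stream 1 has a small rate $s$ and jobs of size $\varepsilon$.

Choose smooth decreasing functions $\psi$ and $\chi$ on $\RR_{\ge0}$ with
\[
\psi=1\text{ on }[0,1],\quad\psi=0\text{ on }[2,\infty),\quad\chi(0)=1,\quad\chi=0\text{ on }[\varepsilon^3,\infty),
\]
where $\psi$ does not depend on $\varepsilon$. Then $f(\bw)=1-\psi(w_1)\chi(w_2)$ belongs to $\cF_0$. We compute the function $H$ of Lemma~\ref{lem-pert}(d) for the system with $s=0$. In this system only server 1 has work in equilibrium. Let $W_1$ be its stationary workload, independent of the input. Write $W_1^z(t)$ for its workload at time $t$ when it starts in $W_1+z$. For a probability vector $\ba$,
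\begin{equation}\label{eq-Hex}
H(\varepsilon\ba)=H(\varepsilon a_1\be_1)+\int_0^{a_2}\EE\big[\psi(W_1^{\varepsilon a_1}(t))\big]\,\big(1-\chi(\varepsilon(a_2-t))\big)\dd t .
\end{equation}

For $z,t\in[0,1]$ we have $\psi(W_1^z(t))=\psi(W_1^0(t)+z)$. Indeed, the two arguments agree unless $W_1^0$ hits zero by time $t$. In that case either $W_1^0(t)=0$ and both arguments are at most 1, or $W_1^0(t)\ge2$ and both arguments are at least 2. By stationarity, the expectation in \eqref{eq-Hex} therefore equals $\ell(\varepsilon a_1)$, where $\ell(z)=\EE[\psi(W_1+z)]$.

The term $k=1$ of the series for $\pi$ in Lemma~\ref{lem-PK} shows that the law of $W_1$ dominates a positive multiple of Lebesgue measure on $(0,3)$. Hence $\dot\ell(0)=\EE[\dot\psi(W_1)]<0$. The function $z\mapsto H(z\be_1)$ does not depend on $\varepsilon$ and has a derivative $\beta$ at 0. Also $\int_0^{a_2}\chi(\varepsilon(a_2-t))\dd t\le\varepsilon^2$. So as $\varepsilon\downarrow0$, uniformly in $\ba$,
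\[
H(\varepsilon\ba)=\beta\varepsilon a_1+\ell(0)a_2+\dot\ell(0)\,\varepsilon a_1a_2+o(\varepsilon).
\]
It follows that
\[
\EE[H(\varepsilon\bA_1)]-H(\varepsilon\EE[\bA_1])=\dot\ell(0)\,\varepsilon\,\Cov(A_{11},A_{21})+o(\varepsilon).
\]
Fix $\varepsilon$ so small that this is negative. By Lemma~\ref{lem-pert}(d), $\pi f<\pi^{\rm det}f$ for all small $s>0$.

Finally, $f$ is the mixture of the functions $\one\{w_1>u_1\text{ or }w_2>u_2\}$ with respect to the probability density $\dot\psi(u_1)\dot\chi(u_2)$. So the strict inequality holds for one of these functions, with $u_1,u_2>0$. It persists when the remaining buffers are finite and large enough.
\end{proof}

\subsection{Proofs for Section \ref{S4}}

We need to know how draining laws behave when the first server receives more work.

\begin{lemma}\label{lem-more}
Let $\nu=\lambda\cL(\bY)$ and $\nu'=\lambda\cL(\bY+\Delta\be_1)$ be stable, with $\Delta\ge0$.
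\begin{enumerate}[(a)]
\item Every law that is draining for $\nu$ is draining for $\nu'$.
\item Let $f\in\cF_0$, $D=G\partial_1f$ and $D'=G'\partial_1f$. Then $\mu D'\ge\mu D$ for every finite measure $\mu$ that is draining for $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $Bg=\lambda\EE[S_\bY(S_{\Delta\be_1}g-g)]$. For a bounded Borel function $\varphi$ put $\Phi(a,\bv)=Q_a\varphi(\bv)$ and $\Phi'(a,\bv)=Q'_a\varphi(\bv)$. We first show that
\begin{equation}\label{eq-res}
\Phi'-\Phi=GB\Phi',\qquad D'-D=GBD' .
\end{equation}
Let $\hat P_t$ and $\hat P'_t$ be the kernels of the two workload processes stopped when server 1 is first empty. Let $E$ denote multiplication by $\one\{w_1>0\}$. Duhamel's formula reads
\[
\hat P'_t-\hat P_t=\int_0^t\hat P_sEB\hat P'_{t-s}\dd s,
\]
and $\int_0^\infty\hat P_sE\dd s=G$ is a finite kernel. Applying the formula to $(a,\bv)\mapsto\varphi(\bv)$ and letting $t\to\infty$ gives the first identity in \eqref{eq-res}. Applying it to $E\partial_1f$ and integrating over $t$ gives the second. Fubini's theorem applies here because $D'$ is bounded.

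(a) Let $\eta\ge0$ be the supremum of $(m\varphi-mQ'_x\varphi)/x$ over all $x>0$, all laws $m$ that are draining for $\nu$, and all decreasing Borel functions $\varphi$ with values in $[0,1]$. We must show that $\eta=0$.

Fix such $x$, $m$ and $\varphi$. The measure $\mu=(\delta_x\otimes m)G$ has mass $x/(c_1(1-\rho_1))$. By \eqref{eq-res},
\begin{equation}\label{eq-rec}
m\varphi-mQ'_x\varphi\le mQ_x\varphi-mQ'_x\varphi=\lambda\,\EE\big[\mu S_\bY(\Phi'-S_{\Delta\be_1}\Phi')\big].
\end{equation}
Since $0\le\Phi'\le1$, this shows that $\eta\le\lambda/(c_1(1-\rho_1))<\infty$.

The function $\Phi'(a,\cdot)$ is decreasing with values in $[0,1]$, and $\Phi'(a+b,\cdot)=Q'_b[\Phi'(a,\cdot)]$ for $b\ge0$. By Lemma~\ref{lem-drain}, $\mu S_\by$ is draining for $\nu$. The definition of $\eta$ therefore gives
\[
\mu S_\by(\Phi'-S_{b\be_1}\Phi')\le\frac{\eta\,b\,x}{c_1(1-\rho_1)} .
\]
Inserting this in \eqref{eq-rec} and taking the supremum, we obtain
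\[
\eta\le\eta\,\frac{\lambda\EE[\Delta]}{c_1(1-\rho_1)}=\eta\,\frac{\rho_1'-\rho_1}{1-\rho_1}.
\]
The last fraction is smaller than one, because $\rho_1'<1$. Hence $\eta=0$.

(b) It suffices to consider $\mu=\delta_a\otimes m$ with $m$ draining for $\nu$. The finite measure $\mu GS_\by$ is draining for $\nu$ by Lemma~\ref{lem-drain}, and so also for $\nu'$ by (a). Lemma~\ref{lem-key}, applied to $\nu'$, gives $\mu GS_\by(S_{b\be_1}D'-D')\ge0$ for $b\ge0$. Thus $\mu GBD'\ge0$, and \eqref{eq-res} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-convex}]
(a) Let $f\in\cF_0$. Put $F(s)=\pi_sf$, $\bY_s=\bY+s\Delta\be_1$ and $D_s=G_s\partial_1f$. By Lemma~\ref{lem-pert}(c), $\pi_s$ is weakly continuous in $s$, so $F$ is continuous. Let $s<t$. We apply Lemma~\ref{lem-pert}(a) and (b), once with $\nu_s$ and once with $\nu_t$ as the base measure, and get
\begin{equation}\label{eq-twoways}
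F(t)-F(s)=\lambda\EE\Big[\Delta\int_s^t\pi_tS_{\bY_r}D_s\dd r\Big]=\lambda\EE\Big[\Delta\int_s^t\pi_sS_{\bY_r}D_t\dd r\Big].
\end{equation}
Since $D_s$ is bounded and continuous, the first expression shows that $F$ has the right derivative
\[
\dot F(s)=\lambda\EE[\Delta\,\pi_sS_{\bY_s}D_s].
\]
For $r\in[s,t]$, Lemmas~\ref{lem-drain}, \ref{lem-more}(b) and~\ref{lem-key} give
\[
\pi_sS_{\bY_r}D_t\ge\pi_sS_{\bY_r}D_s\ge\pi_sS_{\bY_s}D_s .
\]
So the second expression in \eqref{eq-twoways} yields $F(t)-F(s)\ge(t-s)\dot F(s)$.

For fixed $t$, the continuous function $s\mapsto(F(t)-F(s))/(t-s)$ thus has a non-negative right derivative on $[0,t)$. It is therefore increasing. As this holds for every $t$, the function $F$ is convex.

(b) Let $f\in\cF_0$. Fix a stable model and let $0\le s<c_1(1-\rho_1)$. Add an independent stream with rate $1/\varepsilon$ and claims $s\varepsilon\be_1$. By (a), the resulting value of $\EE[f(\bM)]$ is convex in $s$. Only $M_1$ is affected. It becomes
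\[
\sup_{t\ge0}\big(R_1(t)+s\varepsilon N(t/\varepsilon)\big),
\]
where $N$ is a standard Poisson process. For every $\zeta>0$,
\[
|\varepsilon N(t/\varepsilon)-t|\le\zeta t+\varepsilon\sup_{r\ge0}\big(|N(r)-r|-\zeta r\big),
\]
and the last supremum is a.s.\ finite. Moreover $s\mapsto\sup_t(R_1(t)+st)$ is finite and convex for $s<c_1(1-\rho_1)$, and hence continuous there. So as $\varepsilon\downarrow0$, the new value of $M_1$ converges a.s.\ to $\sup_t(R_1(t)+st)$. This is the supremum for the premium rate $c_1-s$. Convexity in $s$ passes to the limit. Since $c_1$ can be taken arbitrarily large, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-convex}]
(a) Let $X$ be the size of a job in the merged stream, and let $j$ be the random index of its stream. Put
\[
\bY=X\,(A^0_{1j},A^1_{2j})^\top,\qquad\Delta=X\,(A^1_{1j}-A^0_{1j})\ge0 .
\]
For $(s_1,s_2)\in[0,1]^2$ let $F(s_1,s_2)$ be the value of $\Psi_\vee(\bu)$ for the claims $\bY+s_1\Delta\be_1+s_2\Delta\be_2$. All these models are stable, because the load of each server is at most its load under $\bA^0$ or under $\bA^1$.

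By Theorem~\ref{thm-convex}(a), $F$ is separately convex. It is also submodular, because $M_i$ depends only on $s_i$, and does so in an increasing way. The switch $(1-s)\bA^0+s\bA^1$ corresponds to the point $(s,1-s)$. Lemma~\ref{lem-anti} gives the claim.

(b) As a function of $(c_1,c_2)$, the probability $\Psi_\vee(\bu)$ is separately convex by Theorem~\ref{thm-convex}(b). It is submodular, because $M_i$ depends only on $c_i$, and does so in a decreasing way. Apply Lemma~\ref{lem-anti} once more.
\end{proof}

\end{document}
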